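\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb{E}\,}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\i{\mathrm{i}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\TV{\mathrm{TV}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\Large\textbf{Sharp Stability of P\'olya's Characterization\\
for Spherically Symmetric Modulators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagyan and Richards used P\'olya's theorem to single out the normal
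distributions among spherically symmetric random modulators. We determine,
up to universal constants, how the stability of P\'olya's characterization
depends on the dimension of the modulator. Let $P$ be the law of $k$
coordinates of a spherically symmetric vector in $\R^d$. Suppose that $P$ is
within $\eps\le e^{-1}$, in total variation, of the law of
$2^{-1/2}(Y_1+Y_2)$, where $Y_1,Y_2$ are independent with law $P$. The
largest possible total variation distance from $P$ to the centered isotropic
normal laws is shown to be of order
\[
\min\Big\{1,\ \eps\,\frac{k+m}{\sqrt k}\Big\},\qquad
m=\frac{\log(1/\eps)}{\log\big(2+d/\log(1/\eps)\big)} .
\]
When hypothesis and conclusion are both measured by the uniform distance
between characteristic functions, the order is $\eps(1+m)$; it is therefore
linear in $\eps$ exactly when $d$ is at least a fixed positive power of
$1/\eps$. No moment conditions are imposed. The orders are attained by normal
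scale mixtures built from the Cauchy distribution and by polynomial
perturbations of the normal density. For $d\ge3$ we deduce a linear bound on
the non-normality of a spherically symmetric modulator in terms of the maximal
variance of the conditional characteristic function and the thin-shell and
overlap errors of the data.

\medskip\noindent
{\em Running head}: Stability for Spherically Symmetric Modulators.
\end{abstract}

\tableofcontents

\section{Introduction and motivation}

In random linear modulation, a data vector $X\in\R^d$ is observed through
$Y=\Xi'X$, where the modulator $\Xi$ is independent of $X$. If $\Xi$ is normal,
$X$ lies near a sphere, and independent copies of $X$ are nearly orthogonal,
then the conditional law of $Y|\Xi$ is nearly normal and hardly depends on
$\Xi$ (Diaconis and Freedman, 1984; Duembgen and Del Conte-Zerial, 2013).

Our starting point is a converse due to Bagyan and Richards (2025,
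Theorem~2.5). For such data, and for spherically symmetric modulators whose
characteristic functions have a common generator, the variance of the
conditional characteristic function of $Y|\Xi$ tends to zero only if the
modulators are normal. Their proof rests on the theorem of P\'olya (1923): a
law that is unchanged by passing to the normalized sum of two independent
copies is normal. In their Remark~2.6 they observe that stability estimates
for P\'olya's theorem would yield extensions, and they leave the details open.
We ask how strong such extensions can be.

The classical stability estimates concern the Kolmogorov distance on the line.
Meshalkin (1968) obtained the order $\eps^{1/3}$ for standardized laws with a
bounded third absolute moment. Yanushkevichius (1979) obtained
$\eps^{1-2/r}$ when the first $r-1$ moments are normal and the $r$th absolute
moment is bounded; see also Yanushkevichius and Yanushkevichiene (2007).
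Linear estimates for characteristic functions are known for Bernstein's
characterization, whose hypothesis involves two independent frequencies; see
Mahvari and Kramer (2023), who extend work of Klebanov and Yanushkevichius.
Bagyan and Richards (2026) generalize P\'olya's equation in its exact form.

These results do not exploit the fact that a modulator is spherically
symmetric in a space of large dimension. By the theorem of Schoenberg (1938),
a law that has spherically symmetric extensions to all dimensions is a normal
scale mixture, and then P\'olya's equation says that a certain variance
vanishes. The finite version of Schoenberg's theorem (Diaconis and Freedman,
1987) has an error of order $k/d$ for $k$ coordinates, so it permits a
reduction to scale mixtures only when $d$ is at least of order $k/\eps$. We
know of no earlier result that describes the passage from P\'olya's setting to
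Schoenberg's.

In Section \ref{sec2} we state Theorem \ref{main}, which gives the exact order
of stability jointly in $d$, $k$ and $\eps$, for the total variation distance
and for the uniform distance between characteristic functions. Some
consequences are unexpected. For one coordinate, every fixed power
$d=\eps^{-c}$ already gives linear stability, and no slower growth does. For
the whole modulator in total variation, the order is never better than
$\eps\sqrt{\log(1/\eps)}$, and stability is lost when $\eps\sqrt d$ is of
order one. We also derive a quantitative form of the theorem of Bagyan and
Richards.

In Section \ref{sec3} we construct two families of modulators that prove the
lower bound. The second uses log-periodic functions, which are familiar in
this subject from the work of L\'evy and Linnik (Kagan, Linnik, and Rao, 1973).

In Section \ref{sec4} we prove the matching upper bound. Two classical devices
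are used: the expansion of the doubling map about a normal law (Koralov and
Sinai, 2007, Chapter~10), and polynomial minorants in the manner of Chebyshev,
Markov, and Stieltjes. The step that detects the dimension is
Lemma~\ref{lem_pos}. Section \ref{sec5} contains some open problems.

\section{Some stability properties of spherically symmetric modulators}
\label{sec2}

Throughout, $c$ and $C$ are positive universal constants that may change from
line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $|x|$ for the
Euclidean norm, $(a)_j$ for the rising factorial, and $h^{\pm}$ for the
positive and negative parts of a signed measure $h$.

\subsection{The order of stability}

For $1\le k\le d$, let $\cP_{d,k}$ be the set of laws of the first $k$
coordinates of spherically symmetric vectors $\Xi\in\R^d$. These are the joint
laws of the modulated signals $\Xi'x_1,\ldots,\Xi'x_k$ for orthonormal
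$x_1,\ldots,x_k$. Let $\gamma_v=\mathcal N_k(0,vI_k)$ for $v\ge0$, and
$\gamma=\gamma_1$. For a finite signed measure $\nu$, let $D\nu$ be its image
under $x\mapsto x/\sqrt2$, and put $T\nu=D(\nu*\nu)$. P\'olya's equation is
$TP=P$.

The Fourier transform of a spherically symmetric $\nu$ at $t$ is written as
$\widehat\nu(s)$, where $s=|t|^2/2$. Thus $\widehat\gamma_v(s)=e^{-vs}$, and
$\widehat\nu$ is unchanged on passing to a marginal. We treat two cases
together:
\begin{itemize}
\item[(V)] $1\le k\le d$, and $\|\nu\|=\|\nu\|_\TV=|\nu|(\R^k)$.
\item[(F)] $k=1$, and $\|\nu\|=\|\nu\|_F=\sup_{s\ge0}|\widehat\nu(s)|$.
\end{itemize}
The restriction $k=1$ in (F) loses nothing, since this norm is the same for all
marginals. Define
\begin{gather*}
\dft(P)=\|P-TP\|,\qquad \dist(P)=\inf_{v\ge0}\|P-\gamma_v\|,\\
\omega(d,k,\eps)=\sup\{\dist(P):P\in\cP_{d,k},\ \dft(P)\le\eps\}.
\end{gather*}
For $0<\eps\le e^{-1}$ put
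\[
m(d,\eps)=\frac{L}{\log(2+d/L)},\qquad L=\log(1/\eps).
\]
This quantity increases with $L$ and is at most $L/\log2$.

\begin{theorem}\label{main}
In each of the cases {\rm(V)} and {\rm(F)}, for all admissible $d,k$ and all
$0<\eps\le e^{-1}$,
\[
\omega(d,k,\eps)\asymp\min\Big\{1,\ \eps\,\frac{k+m(d,\eps)}{\sqrt k}\Big\}.
\]
\end{theorem}

The lower bound is proved in Section \ref{sec3} and the upper bound in Section
\ref{sec4}.

\begin{corollary}\label{cor1}
Let $\eps_n\to0$ and $k_n\le d_n$.
\begin{itemize}
\item[\rm(i)] In either case, $\omega(d_n,1,\eps_n)=O(\eps_n)$ if and only if
$\liminf_n\log d_n/\log(1/\eps_n)>0$.
\item[\rm(ii)] In case {\rm(V)}, $\omega(d_n,k_n,\eps_n)\to0$ if and only if
$\eps_n\sqrt{k_n}\to0$.
\item[\rm(iii)] In case {\rm(V)},
$\omega(d,d,\eps)\asymp\min\{1,\eps(d+L)/\sqrt d\}$. The minimum over $d$ is of
order $\eps\sqrt L$, and this order is attained when $d\asymp L$.
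\item[\rm(iv)] If $P$ is restricted to normal scale mixtures, then the order in
Theorem \ref{main} becomes $\min\{1,\eps\sqrt k\}$.
\end{itemize}
\end{corollary}

We next return to random data. Let $\widetilde X$ be an independent copy of
$X$, fix $\sigma>0$, and put
\[
b=\E\min\big\{1,\big|\sigma^{-2}|X|^2-1\big|\big\}
+\E\min\big\{1,\sigma^{-2}|X'\widetilde X|\big\}.
\]
The conditions (C.1) and (C.2) of Bagyan and Richards (2025) say precisely that
$b\to0$.

\begin{corollary}\label{cor2}
Let $d\ge3$, let $\Xi\in\R^d$ be spherically symmetric and independent of $X$,
and let $\varphi_{Y|\Xi}$ be the conditional characteristic function of
$Y=\Xi'X$. Then
\begin{equation}\label{mod}
\inf_{v\ge0}\sup_{t\in\R^d}\big|\E e^{\i t'\Xi}-e^{-v|t|^2/2}\big|
\le C\Big(\sup_{t\in\R}\Var_\Xi\varphi_{Y|\Xi}(t)+b\Big).
\end{equation}
For each $\theta\in(0,1/4]$ there is a modulator for which both sides are of
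order $\theta$ whenever $b\le\theta$.
\end{corollary}

\begin{remark}
No generator common to all dimensions is required in \eqref{mod}; in return,
the variance is controlled uniformly in $t$. The factor $m$ is absent because
$b\ge c/d$ for all data, which places \eqref{mod} in the linear regime of
Corollary \ref{cor1}(i).
\end{remark}

\subsection{Preliminary remarks on the norms and the normal distribution}

Both norms are invariant under dilations and lower semicontinuous under weak
convergence. They satisfy $\|\nu*\nu_1\|\le\|\nu\|\,\|\nu_1\|$ and
$\|\nu\|_F\le\|\nu\|\le\|\nu\|_\TV$. For a Schwartz function $g$ and $a>0$,
\begin{equation}\label{test}
\Big|\int g(x/a)\dd\nu(x)\Big|\le[g]\,\|\nu\|,
\end{equation}
where $[g]=\sup|g|$ in case (V). In case (F), Fourier inversion allows us to
take $[g]=C(\|g\|_{L^2}+\|\mathrm dg/\mathrm dx\|_{L^2})$.

Since $T(P*\gamma_r)=(TP)*\gamma_r$, convolution with $\gamma_r$ does not
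increase $\dft(P)$. This operation, and dilations, preserve $\cP_{d,k}$. Also,
\begin{equation}\label{expand}
T(\gamma_v+h)=\gamma_v+2D(h*\gamma_v)+D(h*h).
\end{equation}

Let $Z\sim\gamma$. Then $\E|Z|^{2j}=2^j(k/2)_j\ge k^j$. For a spherically
symmetric $\nu$ with Gaussian tails,
\begin{equation}\label{mom}
\widehat\nu(s)=\sum_{j\ge0}\frac{(-s)^j}{j!}\,
\frac{\int|x|^{2j}\dd\nu}{\E|Z|^{2j}} .
\end{equation}
From $\E[|Z|^{2j}e^{|Z|^2/4}]=2^{j+k/2}\E|Z|^{2j}$ we obtain
\begin{equation}\label{gtail}
\E\big[|Z|^{2j}\,1(|Z|^2>y)\big]\le2^je^{-y/8}\,\E|Z|^{2j},
\qquad y\ge4k,\ j\ge0.
\end{equation}

Let $q_j(x)$ be the coefficient of $z^j$ in
$(\mathrm d\gamma_{1-z}/\mathrm d\gamma)(x)$; it is a Laguerre polynomial in
$|x|^2/2$. The transform of $\gamma_{1-z}$ is $e^{-s}e^{zs}$, and the inner
product in $L^2(\gamma)$ of the densities of $\gamma_{1-z}$ and
$\gamma_{1-z_1}$ is $(1-zz_1)^{-k/2}$. Hence
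\begin{equation}\label{lag}
\widehat{q_j\gamma}(s)=\frac{s^je^{-s}}{j!},\qquad
\|q_j\gamma\|_\TV^2\le\int q_j^2\dd\gamma=\frac{(k/2)_j}{j!}\le k^j .
\end{equation}

\subsection{Proofs}

\noindent\textit{Proof of Corollary \ref{cor1}}:
As $L\to\infty$, $m$ stays bounded if and only if $\log d\ge cL$ eventually,
for some $c>0$; this gives (i). Part (ii) holds because $\eps m\to0$. If
$L\le d$ then $m\le Cd$, and if $L>d$ then $m\asymp L$; so $d+m\asymp d+L$,
which gives (iii). Scale mixtures belong to $\cP_{d,k}$ for every $d$, so the
upper bound in (iv) follows on letting $d\to\infty$. The lower bound is Example
\ref{ex1}. \qed

\medskip\noindent\textit{Proof of Corollary \ref{cor2}}:
We work in case (F). Let $P$ be the law of a coordinate of $\Xi$, with
characteristic function $\phi$. As in Bagyan and Richards (2025),
\[
\Var_\Xi\varphi_{Y|\Xi}(t)=\E\phi(t|X-\widetilde X|)-[\E\phi(t|X|)]^2 .
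\]
Since $d\ge3$, $\phi$ is a mixture of the functions $\sin(rt)/(rt)$. Each has
derivative at most $2$ in modulus with respect to $\log t$. Therefore
$|\phi(at)-\phi(t)|\le C\min\{1,|a^2-1|\}$ for $a\ge0$, and
\begin{equation}\label{vardef}
\big|\sup_t\Var_\Xi\varphi_{Y|\Xi}(t)-\dft(P)\big|\le Cb .
\end{equation}

For \eqref{mod} we may assume that $b\le1/4$. The event $E$ that
$\sigma^{-2}|X|^2\in[1/2,3/2]$ then has probability at least $1/2$. Let
$\widetilde E$ be the corresponding event for $\widetilde X$, and let
$M=\sigma^{-2}\E[XX'1_E]$. Then
\[
b\ge\tfrac49\,\sigma^{-4}\,\E[(X'\widetilde X)^21_E1_{\widetilde E}]
=\tfrac49\tr(M^2)\ge\frac{4(\tr M)^2}{9d}\ge\frac1{36d}.
\]
Let $\eps=\sup_t\Var_\Xi\varphi_{Y|\Xi}(t)+Cb$ with $C\ge36$ large. Then
$\dft(P)\le\eps$ and $\eps\ge1/d$. If $\eps>e^{-1}$ there is nothing to prove.
Otherwise $m(d,\eps)\le m(d,1/d)\le C$, and Theorem \ref{main} gives
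\eqref{mod}. The last assertion follows from \eqref{vardef} and Example
\ref{ex1}. \qed

\section{Examples of modulators attaining the order of stability}
\label{sec3}

The first example accounts for the term $\eps\sqrt k$. It is based on the
invariance of the Cauchy distribution under averaging.

\begin{example}\label{ex1}
Let $0<\theta\le1/(4\sqrt k)$, let $\xi$ be standard Cauchy, and put
$V=|1+\theta\xi|$. Let $\Xi$ be $V^{1/2}$ times an independent
$\mathcal N_d(0,I_d)$ vector, and let $P$ be its $k$-dimensional marginal.

The law $TP$ is the normal mixture with variance $(V_1+V_2)/2$, where $V_1,V_2$
are independent copies of $V$. The law of $1+\theta\xi$ is invariant under this
averaging, and $\P(V\ne1+\theta\xi)\le\theta/\pi$. Hence
$\dft(P)\le6\theta/\pi\le2\theta$.

Put $U=\sqrt k\log V$. The event $|\xi|\le1$ implies $|U|\le1/2$. The event
$1\le U\le2$ contains the event that $\theta\xi$ lies in a certain subinterval
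of $[k^{-1/2},7k^{-1/2}]$ of length $k^{-1/2}$. Thus
\begin{equation}\label{events}
\P(|U|\le1/2)\ge1/2,\qquad \P(1\le U\le2)\ge c\theta\sqrt k .
\end{equation}
With $U_1,U_2$ independent copies of $U$, it follows that
\[
1-|\E e^{\i U}|\ge\tfrac12\E[1-\cos(U_1-U_2)]\ge c\theta\sqrt k .
\]

For every $v>0$, the modulus of $\int|x|^{2\i\sqrt k}\dd\gamma_v$ equals
\[
g_k=\frac{|\Gamma(k/2+\i\sqrt k)|}{\Gamma(k/2)}
=\prod_{j\ge0}\Big(1+\frac{k}{(k/2+j)^2}\Big)^{-1/2}\ge e^{-3}.
\]
For $P$ the corresponding modulus is $g_k|\E e^{\i U}|$. Also
$\|P-\gamma_0\|_\TV=2$. So $\dist(P)\ge c\theta\sqrt k$ in case (V).

In case (F), \eqref{events} gives
$\widehat P(2)-\widehat P(1)^2=\Var(e^{-V})\ge c\theta$. The left-hand side
vanishes for every $\gamma_v$, so it is at most $3\dist(P)$.

Taking $\theta=\min\{\eps/2,1/(4\sqrt k)\}$, we obtain
$\omega(d,k,\eps)\ge c\min\{1,\eps\sqrt k\}$ in both cases.
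\end{example}

Write $m=m(d,\eps)$, and let $K_2$ be a large universal constant. If
$m\le K_2k$ then Example \ref{ex1} proves the lower bound in Theorem
\ref{main}. The next example covers the remaining range.

\begin{example}\label{ex2}
Suppose that $m>K_2k$. We first note that, for a small universal $c_0$,
\begin{equation}\label{degree}
[e^2(1+d/J)]^{J/2}\le\eps^{-1/4},\qquad 0<J\le c_0m .
\end{equation}
Indeed, the left-hand side increases with $J$. With $\ell=\log(2+d/L)$ and
$J=c_0L/\ell$, we have $1+d/J\le e^{2\ell}/c_0$. Its logarithm is therefore at
most $\frac12c_0L[2+(2+\log(1/c_0))/\log2]$, which is at most $L/4$ for small
$c_0$.

Let $a$ be the largest power of $2$ such that $J:=6ak\le c_0m$. Then
$a\asymp m/k$ and $ak\le L$. Both $a$ and $L$ are as large as we please when
$K_2$ is large.

\smallskip\noindent\emph{Construction.}
Let $\alpha=2\pi/\log2$, and let $\sigma_w$ be the uniform law on the sphere
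$|x|^2=kw$ in $\R^k$. By \eqref{mom},
$\widehat\sigma_w(s)=\sum_jb_j(-ws)^j/j!$, where $b_j=(k/2)^j/(k/2)_j$. Define
\[
u(s)=\int_0^a\big(\widehat\sigma_w(s)-1+ws\big)
\frac{\cos(\alpha\log w)}{w^2}\dd w=\sum_{j\ge2}u_j\frac{s^j}{j!}.
\]
Then $|u_j|\le b_ja^{j-1}$. Since $(k/2)_j\ge2^{-j}j!$, both $b_j$ and
$b_j[(k/2)_j/j!]^{1/2}$ are at most $k^j/j!$. By \eqref{lag}, the series
$\lambda=\sum_{j\ge2}u_jq_j\gamma$ converges in total variation on $\R^k$. Its
transform is $e^{-s}u(s)$, and
\[
\sum_{j>J}\|u_jq_j\gamma\|_\TV\le\frac1a\sum_{j>J}\frac{(ak)^j}{j!}\le\frac1a .
\]

Let $\gamma^{(d)}$ and $q_j^{(d)}$ be the analogues of $\gamma$ and $q_j$ on
$\R^d$, and put $q=\sum_{j=2}^Ju_jq_j^{(d)}$. Then $\int q\dd\gamma^{(d)}=0$.
By \eqref{lag} in dimension $d$ and \eqref{degree},
\[
\|q\|_{L^2(\gamma^{(d)})}\le e^{ak}\binom{d+J}{J}^{1/2}\le\eps^{-1/4}.
\]
Put $\theta=c_1\eps a$, where $c_1\le1$ is a small universal constant. Let
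$\Xi$ have the law proportional to $(1+\theta q/2)^2\gamma^{(d)}$, and let $P$
be its $k$-dimensional marginal.

The law of $\Xi$ is within $\theta^2\eps^{-1/2}/2$ of
$(1+\theta q)\gamma^{(d)}$ in total variation, and the marginal of
$q_j^{(d)}\gamma^{(d)}$ is $q_j\gamma$. Since $ka^2\le L^2$, we also have
\begin{equation}\label{small}
k\theta^2\eps^{-1/2}\le C\theta/a .
\end{equation}
Consequently,
\begin{equation}\label{Pexp}
\|P-\gamma-\theta\lambda\|_\TV\le C\theta/a,\qquad
\|P-\gamma\|_\TV\le C\theta\eps^{-1/4}.
\end{equation}

\smallskip\noindent\emph{The defect.}
The function $\cos(\alpha\log w)$ is invariant under $w\mapsto2w$, and its
integral against $\mathrm dw/w$ over $[a/2,a]$ is zero. Hence
\[
u(s)-2u(s/2)=\int_{a/2}^a\big(\widehat\sigma_w(s)-1\big)
\frac{\cos(\alpha\log w)}{w^2}\dd w .
\]
Multiplication by $e^{-s}$ gives the transform of
$\lambda-2D(\lambda*\gamma)$, so this measure has total variation at most
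$2/a$. By \eqref{expand}, \eqref{small}, and \eqref{Pexp},
$\dft(P)\le C\theta/a=Cc_1\eps$. We fix $c_1$ so that $\dft(P)\le\eps$.

\smallskip\noindent\emph{The distance from normality.}
Choose $z_1\in\mathbb C$ with $|z_1|=\sqrt k/4$ and $\re z_1=3/16$, and let
$z_2=z_1/\sqrt2$. For $z\in\{z_1,z_2\}$ put $\mu=2z/(k-2z)$ and
\[
F_z(\nu)=(1+\mu)^{k/2}\int e^{-\mu|x|^2/2}\dd\nu(x).
\]
We have $\re\mu>0$ because $\re z>2|z|^2/k$. Also
$|1+\mu|^{k/2}\le(1-3/(4k))^{-k/4}\le2$. Thus \eqref{test} gives
$|F_z(\nu)|\le C\|\nu\|$ in both cases.

For $v$ near $1$, $F_z(\gamma_v)=(1+2z(v-1)/k)^{-k/2}$. Expanding in $1-v$
gives $F_z(q_j\gamma)=z^j/(b_jj!)$, and so
\[
F_z(\lambda)=\int_0^a(e^{-zw}-1+zw)\frac{\cos(\alpha\log w)}{w^2}\dd w .
\]
The identity
\[
\int_0^a(e^{-zw}-1+zw)w^{\zeta-1}\dd w
=\Gamma(\zeta)z^{-\zeta}+\frac{za^{\zeta+1}}{\zeta+1}
-\int_a^\infty(e^{-zw}-1)w^{\zeta-1}\dd w
\]
holds for $-1<\re\zeta<0$, and by continuation for $-2<\re\zeta<0$,
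$\zeta\ne-1$. Average it over $\zeta=-1\pm\i\alpha$. The middle terms cancel
because $a^{\i\alpha}=1$, and we obtain
\[
F_z(\lambda)=z\,p(z)+O(1/a),\qquad
p(z)=|\Gamma(-1+\i\alpha)|\cos\big(\alpha\log z-\arg\Gamma(-1+\i\alpha)\big).
\]
Here $p(z_2)=-p(z_1)$. Moreover $|p(z_1)|\ge c$, because
$|\cos(x+\i y)|\ge|\sinh y|$ and $|\arg z_1|\ge\arccos(3/4)$.

Suppose that $\Delta=\|P-\gamma_v\|\le\theta\sqrt k$. Comparing transforms at
$s=1$ and using \eqref{Pexp}, we find that $|v-1|\le C\theta\eps^{-1/4}$. By
\eqref{small}, $F_z(\gamma_v)=1-z(v-1)+O(\theta/a)$. Together with
\eqref{Pexp}, this yields
\[
|\theta p(z)+v-1|\le C(\Delta+\theta/a)/\sqrt k,\qquad z=z_1,z_2 .
\]
Subtracting the two relations eliminates $v$ and gives
$\Delta\ge c\theta\sqrt k-\theta/a$. For $K_2$ large we conclude that
\[
\dist(P)\ge c\theta\sqrt k\ge c\,\eps m/\sqrt k .
\]
This completes the proof of the lower bound in Theorem \ref{main}.
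\end{example}

\section{Properties of approximate solutions of P\'olya's equation}
\label{sec4}

\subsection{Tail and smoothing properties}

Below, $K_0$ is a sufficiently large universal constant. The first lemma does
not involve P\'olya's equation. It shows that a marginal of a spherically
symmetric law in $\R^d$, if close to $\gamma$, can hardly fall below $\gamma$
outside a ball whose squared radius is of order $k+m$.

\begin{lemma}\label{lem_pos}
Let $P\in\cP_{d,k}$ have a density, and suppose that
$\|P-\gamma\|_F\le\delta\le e^{-1}$. If $R\ge K_0(k+m(d,\delta))$ then
\[
(P-\gamma)^-(|x|^2>R)\le C\delta e^{-R/40}+C\delta^2e^{-k}.
\]
\end{lemma}

The next two lemmas are proved under the following condition.
\begin{itemize}
\item[(A)] $P$ is a spherically symmetric law on $\R^k$ with a density, and
$\dft(P)\le\eps$. With $h=P-\gamma$ and $\beta=\|h\|_\TV$,
\[
R\ge K_0k,\qquad \beta R/k\le16^{-4},\qquad h^-(|x|^2>R)\le\eta .
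\]
\end{itemize}

\begin{lemma}\label{lem_tail}
Under {\rm(A)}, $|h|(|x|^2>16^3R)\le C(\eps+\eta+\beta R^{-3})$.
\end{lemma}

\begin{lemma}\label{lem_smooth}
Under {\rm(A)}, there are $v\in[3/4,5/4]$ and $0<r\le CR/\sqrt k$ such that
\[
\|(P-\gamma_v)*\gamma_r\|\le C(\eps+\eta+\beta R^{-3}).
\]
\end{lemma}

The last lemma removes the smoothing, at the cost of a factor of order $r$.

\begin{lemma}\label{lem_double}
Let $P$ be a spherically symmetric law with $\dft(P)\le\eps$, and let
$v,r_0>0$. If
\[
B:=6(1+r_0/v)\big(\eps+\|(P-\gamma_v)*\gamma_{r_0}\|\big)<\tfrac12 ,
\]
then $\|P-\gamma_v\|\le B$.
\end{lemma}

\subsection{Proofs}

\noindent\textit{Proof of Lemma \ref{lem_pos}}:
Here $L=\log(1/\delta)$ and $m=m(d,\delta)$. We fix a large $K_1$ and choose
$K_0$ afterwards.

Suppose first that $d\le K_1(k+L)$. Then either $k\ge L$ or
$m\ge L/\log(2+2K_1)$, so $R\ge10L$ for $K_0$ large. The claim follows from
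$(P-\gamma)^-\le\gamma$ and \eqref{gtail}.

Now let $d>K_1(k+L)$. Let $\Xi\in\R^d$ be spherically symmetric with marginal
$P$, let $Z_d\sim\mathcal N_d(0,I_d)$ be independent of $\Xi$, and put
$W=|\Xi|^2/d$ and $W_0=|Z_d|^2/d$. For $j\ge0$,
\[
\E e^{-jW}=\E\exp\big(\i\sqrt{2j/d}\,Z_d'\Xi\big)=\E\widehat P(jW_0),
\]
which is within $\delta$ of $\E e^{-jW_0}$. Put $\zeta=e^{1-W}-1$ and
$\zeta_0=e^{1-W_0}-1$. The binomial theorem gives
\begin{equation}\label{match}
|\E\zeta^j-\E\zeta_0^j|\le4^j\delta .
\end{equation}

We have $|\zeta_0|\le e|W_0-1|$. Bernstein's inequality for the chi-squared
distribution, $\P(|W_0-1|>t)\le2\exp(-cd\min\{t,t^2\})$, therefore gives
$\P(|\zeta_0|>1/6)\le2e^{-cd}$ and $\E\zeta_0^{2J}\le(CJ/d)^J$ for $J\le d$.
Take $J=\lceil2m\rceil$. For $K_1$ large we have $J\le2L$, and
\begin{equation}\label{z0}
\E\zeta_0^{2J}\le(CL/d)^J\le(2+d/L)^{-J/2}\le\delta .
\end{equation}

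Given $W=w$, the first $k$ coordinates of $\Xi$ have density
\[
p(x,w)=c_{d,k}\,w^{-k/2}\Big(1-\frac{|x|^2}{dw}\Big)_+^{(d-k-2)/2},\qquad
c_{d,k}=\frac{\Gamma(d/2)}{\Gamma((d-k)/2)(\pi d)^{k/2}}\le(2\pi)^{-k/2}.
\]
Fix $x$ with $t=|x|^2/d\le1/8$. This expression extends analytically to the
complex disc $|w-1|\le1/2$. There $\re(1/w)\ge2/3$ and $|1/w|\le2$, so
$|1-t/w|^2\le1-5t/6$. Since $d-k-2\ge d/2$, the extension is bounded by
$M=e^{-|x|^2/10}$.

Put $A(z)=p(x,1-\log(1+z))$. This function is nonnegative on $(-1,e-1)$, and it
is analytic and bounded by $M$ on $|z|\le1/3$. Its Taylor coefficients satisfy
$|a_j|\le3^jM$. Define
\[
Q(z)=\sum_{j<2J}a_jz^j-2M(6z)^{2J}.
\]
For $|z|\le1/6$, the Taylor remainder is at most $2M(6z)^{2J}$ in modulus. For
real $|z|>1/6$, the same bound holds for the Taylor polynomial. Hence, on
$(-1,e-1)$,
\[
Q(z)\le A(z)\le Q(z)+4M(6z)^{2J}+A(z)1(|z|>1/6).
\]
The densities of $P$ and $\gamma$ at $x$ are $\E A(\zeta)$ and $\E A(\zeta_0)$.
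By \eqref{match} and \eqref{z0},
\[
\E A(\zeta_0)-\E A(\zeta)\le C^J\delta e^{-|x|^2/10}
+\E[p(x,W_0)1(|\zeta_0|>1/6)].
\]

Integrate over $R<|x|^2\le d/8$, and use $(P-\gamma)^-\le\gamma$ and
\eqref{gtail} on $|x|^2>d/8$. The result is
\[
(P-\gamma)^-(|x|^2>R)\le C^J8^k\delta e^{-R/20}+2e^{-cd}+e^{-d/64}.
\]
For $K_1$ large, the last two terms are at most $C\delta^2e^{-k}$. Since
$J\le2m+1$, the first is at most $C\delta e^{-R/40}$ for $K_0$ large. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem_tail}}:
Put $\tau(y)=|h|(|x|^2>y)$. Fix a smooth concave $G$ with $G(w)=w$ on $[0,2]$
and $G=3$ on $[4,\infty)$. Let $R\le y\le16^2R$ and $g(x)=G(|x|^2/y)$. Applying
\eqref{test} to $3-g$ gives $|\int g\dd(TP-P)|\le C\eps$.

Let $\Theta$ be a coordinate of a uniform point on the unit sphere of $\R^k$,
so that $\E\Theta=0$ and $\E\Theta^2=1/k$. With $w=|x|^2/y$ and
$\tilde w=|\tilde x|^2/y$, define
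\[
H(x,\tilde x)=\E G\big(\tfrac12(w+\tilde w)+\sqrt{w\tilde w}\,\Theta\big)
-\tfrac12\big(G(w)+G(\tilde w)\big).
\]
By spherical symmetry, $\iint H\dd P\dd P=\int g\dd(TP-P)$ and
$\iint H\dd\gamma\dd\gamma=0$. Clearly $|H|\le3$. For $\tilde w\le w$ we claim:
\begin{itemize}
\item[(a)] $H=0$ if $w\le1$.
\item[(b)] $H\ge1$ if $w\ge16$ and $\tilde w\le1$.
\item[(c)] $H\ge-Ck^{-1}\min\{\tilde w,1\}$.
\end{itemize}
In (a) the arguments of $G$ lie in $[0,2]$. In (b) the first argument is at
least $9/2$, so $H=(3-\tilde w)/2$.

For (c), concavity shows that $H\ge\E G(a+\sqrt{w\tilde w}\,\Theta)-G(a)$,
where $a=(w+\tilde w)/2$. If $w\le16$, Taylor's formula bounds this below by
$-Cw\tilde w/k$. If $w>16$, then $a>8$ and $\sqrt{w\tilde w}\le a$, so it is at
least $-3\,\P(|\Theta|>1/2)\ge-12/k$. This suffices when $\tilde w>1$, and (b)
applies otherwise.

Put $\bar H(x)=\int_{|\tilde x|<|x|}H(x,\tilde x)\dd P(\tilde x)$. By (a),
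$\bar H$ vanishes for $|x|^2\le y$. Since
$\int\min\{\tilde w,1\}\dd P\le k/y+\beta\le2k/y$, (c) gives $\bar H\ge-C/y$.
Also $P(|x|^2\le y)\ge1/2$. So (b) and (c) give $\bar H\ge1/2-C/y\ge1/4$ for
$|x|^2\ge16y$.

The symmetry of $H$ and the identity
$P\otimes P-\gamma\otimes\gamma=h\otimes P+\gamma\otimes h$ yield
\[
\tfrac12\int g\dd(TP-P)=\int\bar H\dd h
+\iint_{|\tilde x|<|x|}H\dd\gamma(x)\dd h(\tilde x).
\]
By (a) and \eqref{gtail}, the last term is at most $3\beta e^{-y/8}$ in
modulus. Further,
\[
\int\bar H\dd h\ge\tfrac14h^+(|x|^2>16y)-C\tau(y)/y-3\eta .
\]
Therefore
\[
\tau(16y)\le C\tau(y)/y+C(\eps+\eta+\beta e^{-y/8}).
\]
Apply this with $y=R,16R,16^2R$, starting from $\tau(R)\le\beta$. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem_smooth}}:
Let $S=16^3R$ and $\tau=|h|(|x|^2>S)$. Form $h_0$ from $h$ by moving to the
origin the signed mass that lies in $|x|^2>S$, and put $P_0=\gamma+h_0$. Then
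$h_0$ has total mass zero, $\|h_0\|_\TV\le\beta$, and $\|P-P_0\|_\TV\le2\tau$.
The measure
\[
\nu=P_0-TP_0=h_0-2D(h_0*\gamma)-D(h_0*h_0)
\]
satisfies $\|\nu\|\le\eps+8\tau$.

We first bound the moments of $\nu$. Let $\chi$ be smooth, with $0\le\chi\le1$,
$\chi=1$ on $[0,8]$, and $\chi=0$ on $[9,\infty)$. By \eqref{test},
\[
\Big|\int|x|^{2j}\chi(|x|^2/S)\dd\nu\Big|\le C^{j+1}S^j\|\nu\| .
\]
Only $D(h_0*\gamma)$ charges the set $|x|^2>8S$. If $|x_0|^2\le S$ and
$|x_0+Z|^2/2>8S$, then $|Z|^2>9S$ and $|x_0+Z|^2/2\le|Z|^2$. So \eqref{mom} and
\eqref{gtail} give
\begin{equation}\label{numom}
|\widehat\nu^{(j)}(0)|\le C^{j+1}(S/k)^j\|\nu\|+2^{j+1}\beta e^{-S}.
\end{equation}

For an entire function $f$, put $N_\rho(f)=\sum_j|f^{(j)}(0)|\rho^j$. Leibniz's
rule and $\binom{i+j}i\le2^{i+j}$ show that
$N_\rho(f_1f_2)\le N_{2\rho}(f_1)N_{2\rho}(f_2)$. Take $\rho=ck/S$, with $c$
small. By \eqref{mom} and \eqref{numom},
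\[
N_{2\rho}(\widehat h_0)\le2\beta,\qquad
N_{2\rho}(\widehat\nu)\le C(\|\nu\|+\beta e^{-S}).
\]

Set $v=1+k^{-1}\int|x|^2\dd h_0$, so that $|v-1|\le\beta S/k\le1/4$ and
$N_{2\rho}(e^{vs})\le2$. The function
\[
u(s)=e^{vs}\widehat P_0(s)-1=(e^{(v-1)s}-1)+e^{vs}\widehat h_0(s)
\]
vanishes to second order at $0$, and $N_\rho(u)\le5\beta\le1/4$. The definition
of $\nu$ reads
\[
u(s)-2u(s/2)=u(s/2)^2+e^{vs}\widehat\nu(s).
\]
On the left, the $j$th coefficient of $u$ is multiplied by $1-2^{1-j}$, which
is at least $1/2$ for $j\ge2$. Hence
\[
\tfrac12N_\rho(u)\le N_\rho(u)^2+2N_{2\rho}(\widehat\nu),
\]
and so $N_\rho(u)\le8N_{2\rho}(\widehat\nu)$.

Finally, let $r=\sqrt k/\rho$. The transform of $(P_0-\gamma_v)*\gamma_r$ is
$e^{-(r+v)s}u(s)$. Expanding $u$ and applying \eqref{lag} after a dilation, we
obtain
\[
\|(P_0-\gamma_v)*\gamma_r\|_\TV
\le\sum_j|u^{(j)}(0)|\Big(\frac{\sqrt k}{r+v}\Big)^j\le N_\rho(u)
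\le C(\eps+\tau+\beta e^{-S}).
\]
The result follows from $\|P-P_0\|_\TV\le2\tau$ and Lemma \ref{lem_tail}. \qed

\medskip\noindent\textit{Proof of Lemma \ref{lem_double}}:
Let $h_r=(P-\gamma_v)*\gamma_r$ and $x(r)=\eps+\|h_r\|$. The function $x$ is
continuous and nonincreasing on $(0,\infty)$. Applying \eqref{expand} to
$P*\gamma_r=\gamma_{v+r}+h_r$ gives
$\|h_r\|\le\eps+2\|h_{2r+v}\|+\|h_r\|^2$. Hence
\[
x(r)-x(r)^2\le2x(2r+v).
\]

The increasing function $f(x)=x/(1+4x)$ satisfies $f(x)\le2f((x-x^2)/2)$ on
$[0,1/2]$. So, whenever $x(r)\le1/2$, we have $f(x(r))\le2f(x(2r+v))$, and this
inequality can be iterated. After $j$ steps the argument exceeds $r_0$, for
some $j$ with $2^j\le2(1+r_0/v)$. It follows that $f(x(r))\le B/3$, and hence
$x(r)\le B<1/2$.

Thus $x$ takes no value in $(B,1/2]$. Since $x(r_0)\le B$, continuity gives
$x(r)\le B$ for all $r>0$. Now let $r\to0$ and use lower semicontinuity. \qed

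\medskip\noindent\textit{Proof of the upper bound in Theorem \ref{main}}:
We first show that there is a universal $\delta_0\in(0,e^{-1})$ with the
following property. If $P\in\cP_{d,k}$, $\dft(P)\le\eps$, and
$0<\delta=\|P-\gamma\|\le\delta_0$, then
\begin{equation}\label{local}
\dist(P)\le\frac\delta2+C\eps\,\frac{k+m(d,\delta)}{\sqrt k}.
\end{equation}

Let $R=K(k+m(d,\delta))$, where $K\ge K_0$ is chosen below. Until then, the
constants $C$ do not depend on $K$. Note that $R/k\le3K\log(1/\delta)$.

The law $P_1=D(P*\gamma)$ belongs to $\cP_{d,k}$, has a density, and satisfies
$\dft(P_1)\le\eps$ and $\|P_1-\gamma\|\le\delta$. By Lemma \ref{lem_pos}, the
last inequality in (A) holds for $P_1$ with
$\eta=C\delta e^{-R/40}+C\delta^2e^{-k}$.

We claim that $\beta=\|P_1-\gamma\|_\TV\le C\delta R/k$. This is clear in case
(V). In case (F), Fourier inversion bounds the density of $P_1-\gamma$ by
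$C\delta$, so
\[
\beta=2(P_1-\gamma)^-(\R)\le C\delta\sqrt R+2\eta\le C\delta R .
\]
Thus $\beta R/k\le CK^2\delta\log^2(1/\delta)$, and (A) holds for $P_1$ if
$\delta_0$ is small in terms of $K$.

Lemma \ref{lem_smooth} now provides $v_1$ and $r$. Put
$v=2v_1-1\in[1/2,3/2]$ and $r_0=2r+1$. Then
$(P_1-\gamma_{v_1})*\gamma_r=D((P-\gamma_v)*\gamma_{r_0})$. The quantity $B$ in
Lemma \ref{lem_double} therefore satisfies
\[
B\le\frac{CR}{\sqrt k}\big(\eps+\eta+\delta R^{-2}\big)
\le\frac{C\eps R}{\sqrt k}+\frac{C\delta}R+C\delta^2Re^{-k}.
\]
Choose $K$ so that the second term is at most $\delta/4$, and then $\delta_0$
so that the third is at most $\delta/4$. If $B<1/2$ then $\dist(P)\le B$ by
Lemma \ref{lem_double}. Otherwise $\dist(P)\le\delta\le B$. This proves
\eqref{local}.

Now let $P\in\cP_{d,k}$ be arbitrary with $\dft(P)\le\eps$, and put
$f(r)=\dist(P*\gamma_r)$ for $r>0$. The function $f$ is continuous. It tends to
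$0$ as $r\to\infty$, since $\|P*\gamma_r-\gamma_r\|_\TV\to0$ by dominated
convergence.

Suppose that $\eps\le f(r)\le\delta_0/2$, and choose $v$ with
$\delta=\|P*\gamma_r-\gamma_v\|\le3f(r)/2$. Then $v>0$, because a law with a
density is at distance at least $1$ from $\gamma_0$. Dilate so that $v=1$, and
apply \eqref{local}. Since $m(d,\delta)\le m(d,\eps)$, we obtain
\[
f(r)\le A:=C\eps\,\frac{k+m(d,\eps)}{\sqrt k},
\]
where we may take $C\ge1$. So $f$ takes no value in $(A,\delta_0/2]$.

If $A\ge\delta_0/4$, the theorem follows from $\dist(P)\le2$. Otherwise
continuity gives $f(r)\le A$ for all $r>0$. Choose $v_r$ with
$\|P*\gamma_r-\gamma_{v_r}\|\le2A<1/2$. Evaluating the transforms at a small
fixed $s>0$ shows that $v_r$ stays bounded as $r\to0$. Passing to a convergent
subsequence and using lower semicontinuity, we conclude that $\dist(P)\le2A$.
\qed

\section{Concluding remarks and open problems}
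\label{sec5}

Theorem \ref{main} identifies two separate obstructions to linear stability.
The factor $\sqrt k$ comes from Cauchy fluctuations of the variance, and it is
present even for Schoenberg's scale mixtures. The factor $m/\sqrt k$ comes from
log-periodic perturbations, and \eqref{degree} shows that $m$ measures the
polynomial degree that such a perturbation can have in $\R^d$. The modulators
in Example \ref{ex2} have entire characteristic functions, so an assumption of
analyticity does not remove the second obstruction.

Our constants are not optimized. In case (F), with $d$ fixed, it would be of
interest to decide whether $\omega(d,1,\eps)/(\eps\log(1/\eps))$ converges as
$\eps\to0$, or oscillates with $\log\log(1/\eps)$.

We have treated only the linear form with two equal coefficients. For
$a_1Y_1+a_2Y_2$ with $a_1,a_2>0$ and $a_1^2+a_2^2=1$, the frequency in Example
\ref{ex2} has no exact counterpart when $\log a_1/\log a_2$ is irrational. The
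order of stability may then depend on the arithmetic of this ratio as well as
on $d$ and $k$.

\end{document}
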